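# Quantized Higher-Order Tensor Recovery with Arbitrarily Many Unknown Quantizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a bounded tensor of order $W$ and CP rank at most $r$ whose randomly sampled entries are read by different devices. Each device has its own noise distribution and quantization boundaries, and both may be unknown. The assignment of entries to devices is known, as are positive lower and upper bounds on the slopes of the mean responses. From $m$ samples in expectation, we recover the tensor with root mean square error $O(\sqrt{r(n_1+\dots+n_W)\log W/m})$, up to an increasing recalibration of each unknown device. The bound does not depend on the number of devices. Known devices need no recalibration, so the factor $r^{W-1}$ in the theorem of Wang, Wang and Xiong improves to $r$. For a random factor model with fixed $r,W\ge2$ and one device per slice, affine recalibrations suffice. A lower bound matches the rate for Gaussian noise, fixed order, comparable side lengths, rank at most half a side length, and devices that read whole fibers. The estimator is not computationally efficient.**

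***Index Terms*—tensor recovery, quantization, CP rank, unknown noise distribution, minimax rate**

## I. Introduction

Quantized data rarely come from a single calibrated instrument. Each user of a rating system has a private scale, which can change with the context, and each sensor of a network has its own thresholds and noise. The sharpest guarantees for quantized tensor recovery, however, assume one known quantizer.

Wang, Wang and Xiong [1] consider a fully observed tensor with side lengths of order $n$, known boundaries, and a known noise distribution with strictly log-concave label probabilities. Their main theorem bounds the error of the rank-constrained likelihood estimator by $O(\sqrt{r^{W-1}W\log W/n^{W-1}})$. For orthogonally decomposable tensors (SVD-tensors), they replace $r^{W-1}$ by $r$. Their error bounds do not cover missing data or unknown boundaries.

We prove the smaller rate for all bounded low-rank tensors, and we show that it persists with any number of unknown quantizers. Estimating the quantizers cannot give this result, because they may outnumber the samples.

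*a) Contributions:*

- Under two-sided slope bounds on the mean responses, we recover the tensor up to an increasing map on each unknown device. The squared error is linear in $r$, has no logarithm of the dimensions, and is independent of the number of devices. Missing data are allowed. No incoherence, orthogonality or log-concavity is needed (Theorem 1).
- For a random factor model with fixed $r,W\ge 2$ and one unknown device per slice, we recover the slices up to a gain and an offset, at the same rate (Theorem 2).
- We give a lower bound for Gaussian noise that holds even when every fiber may be recalibrated (Theorem 3).

*b) Related Work:* Recovery through a known link was studied for matrices in [2] and for tensors in [1], [3]–[5]. The squared errors in [1], [4], [5] contain $r^{W-1}$, with $r$ the Tucker rank in [5]. Reference [5] also treats one unknown set of boundaries under known noise. Zhang and Kileel [6] bound the Euclidean metric entropy of CP tensors linearly in $r$, with a logarithm of the ambient dimension.

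One unknown monotone link is considered for matrices in [7] and for tensors by Lee and Wang [8], the closest tensor result. When the entries have a bounded density, [8] estimates the mean of the observations with absolute error of order $n^{-(W-1)/3}$. Our target is the latent tensor. Separate monotone maps for separate users appear in matrix preference completion [9] and in fixed-dimensional panel regression [10].

Our estimator uses estimation by pairwise tests, due to Le Cam and Birgé [11], and closest-point tests between convex sets, as in [12]. The entropy bound adapts the Bergman kernel localization of Herbort [13] and Błocki [14].

*c) Preliminaries and Notations:* Tensors lie in $\mathbb R^{n_1\times\dots\times n_W}$, $W\ge2$. A tensor has CP rank at most $r$ if it equals $\mathbf A_1\circ\dots\circ\mathbf A_W$, the sum of the outer products of corresponding columns of matrices $\mathbf A_w\in\mathbb R^{n_w\times r}$. Put
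$$N=\prod_w n_w,\qquad d=r\sum_w n_w,\qquad \|\mathcal X\|=\|\mathcal X\|_F/\sqrt N,$$
and normalize the inner product of tensors in the same way. The *slopes* of a function are its difference quotients. The positive constants $c,C$ may change from line to line, and are absolute except in Section IV-C.

## II. Problem Formulation

The unknown tensor $\mathcal X^*$ belongs to
$$\mathcal S_f=\{\mathcal X:\ \|\mathcal X\|_\infty\le\alpha,\ \operatorname{rank}(\mathcal X)\le r\}.$$
The entries are partitioned in an arbitrary known way into sets $D_1,\dots,D_J$, one for each device. Device $j$ has a noise distribution function $\Phi_j$ and boundaries $-\infty=\omega_{j,0}<\dots<\omega_{j,K}=\infty$. For $i\in D_j$,
$$\mathcal Q_i=l\quad\text{if}\quad \omega_{j,l-1}<\mathcal X^*_i+\mathcal N_i\le\omega_{j,l},$$
where the $\mathcal N_i\sim\Phi_j$ are independent. Each entry enters the observed set $\Omega$ with probability $p\in(0,1]$, independently of everything else. Let $m=pN$.

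Set $\mathcal Y_i=(\mathcal Q_i-1)/(K-1)\in[0,1]$. For $i\in D_j$, its mean is $g_j^*(\mathcal X_i^*)$, where
$$g_j^*(x)=\frac1{K-1}\sum_{l=1}^{K-1}\bigl(1-\Phi_j(\omega_{j,l}-x)\bigr),\qquad |x|\le\alpha,$$
is the *mean response* of the device. Our only assumption on the devices is the following.

**(A)** All slopes of every $g_j^*$ on $[-\alpha,\alpha]$ lie in $[\kappa,L]$, where $\kappa>0$.

Write $\Lambda=L/\kappa$, and extend each $g_j^*$ continuously to $\mathbb R$ with slope $\kappa$. Then
$$2\alpha\kappa\le1,\qquad |g_j^*(x)|\le1+\kappa|x|.\tag{1}$$

A device is *known* if $g_j^*$ is given, and *unknown* otherwise. Any subset of the devices may be known. The estimator is also given $r,\alpha,\kappa,L,p$.

A *family* $h=(h_1,\dots,h_J)$ of real functions acts on tensors by $h(\mathcal X)_i=h_j(\mathcal X_i)$ for $i\in D_j$. Compositions and inverses are taken device by device, and $\operatorname{Lip}(h)=\max_j\operatorname{Lip}(h_j)$. Thus $\mathbb E\mathcal Y=g^*(\mathcal X^*)$.

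We ask two questions. (P1): How does the error depend on the number of unknown devices? (P2): How much ambiguity do these devices leave?

## III. Theoretical Analysis

We attach to each candidate tensor a convex set of mean tensors that it could produce. Let $\mathbb G$ consist of the families $g$ with all slopes in $[\kappa/2,2L]$ and with $g_j=g_j^*$ on known devices. For $\mathcal X,\mathcal X'\in\mathcal S_f$, define
$$\mathbb K(\mathcal X)=\{g(\mathcal X):g\in\mathbb G\}\cap[-3,3]^N,\qquad \Delta(\mathcal X,\mathcal X')=\operatorname{dist}\bigl(\mathbb K(\mathcal X),\mathbb K(\mathcal X')\bigr).$$
Each $\mathbb K(\mathcal X)$ is a nonempty compact convex polytope.

Next we discard candidates that differ mainly by a mild recalibration. Let $\mathbb H$ be the linear space of Lipschitz families that vanish on known devices. With $\tau=\sqrt{d/m}$, define the seminorm
$$|\mathcal Z|_{\mathcal X}=\inf_{h\in\mathbb H}\Bigl\{\operatorname{Lip}(h)+\frac L\tau\|\mathcal Z-h(\mathcal X)\|\Bigr\}.\tag{2}$$
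Let $\mathbb S$ be a maximal subset of $\mathcal S_f$ whose distinct elements satisfy
$$\max\bigl(|\mathcal X-\mathcal X'|_{\mathcal X},\ |\mathcal X-\mathcal X'|_{\mathcal X'}\bigr)\ge1/2.\tag{3}$$
It is finite, because $\mathcal S_f$ is bounded and $|\mathcal Z|_{\mathcal X}\le L\|\mathcal Z\|/\tau$.

For each unordered pair in $\mathbb S$, fix closest points $\mathcal P\in\mathbb K(\mathcal X)$ and $\mathcal P'\in\mathbb K(\mathcal X')$. Say that $\mathcal X$ *beats* $\mathcal X'$ if
$$\sum_{i\in\Omega}(\mathcal Y_i-\mathcal P_i)^2<\sum_{i\in\Omega}(\mathcal Y_i-\mathcal P'_i)^2.$$
With the convention $\max\emptyset=0$, the estimator is
$$\hat{\mathcal X}\in\arg\min_{\mathcal X\in\mathbb S}\ \max\{\Delta(\mathcal X,\mathcal X'):\mathcal X'\in\mathbb S\text{ beats }\mathcal X\}.\tag{4}$$

### A. Main Theoretical Results

*a) General Tensor:*

**Theorem 1.** *Suppose that $\mathcal X^*\in\mathcal S_f$ and (A) holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every solution of (4) satisfies*
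$$\frac{\|\phi(\hat{\mathcal X})-\mathcal X^*\|_F}{\sqrt{n_1\cdots n_W}}\le U:=\frac C\kappa\sqrt{\frac{r(\sum_wn_w)\log(W\Lambda)+\log(1/\delta)}m}\tag{5}$$
*for some family $\phi$ that has slopes in $[1/(8\Lambda),6\Lambda]$ and is the identity on every known device. The constant $C$ is absolute. In particular, it does not depend on $J$ or on the partition.*

*b) Tensor with Random Factors:*

**Theorem 2.** *Fix $r,W\ge2$, $\kappa$, $L$ and $\alpha=r2^{W-1}$. Let all $n_w=n$ and $\mathcal X^*=\mathbf A_1\circ\dots\circ\mathbf A_W$. The factor entries are independent, uniform on $[-1,1]$ in $\mathbf A_1$ and uniform on $[1,2]$ in the other factors. Let the devices be the $n$ slices obtained by fixing the first index, and assume (A).*

*For every $\varepsilon>0$ there is $C_*$, independent of $n$, $p$ and the responses, such that for all large $n$, with probability at least $1-\varepsilon$,*
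$$\|\phi(\hat{\mathcal X})-\mathcal X^*\|\le C_*\sqrt{n/m}$$
*for some family $\phi$ of nondecreasing affine functions.*

*c) Analysis:* The hypotheses of [1] imply (A). There the label probabilities $f_l(x)$ satisfy $|\dot f_l|/f_l\le L_\alpha$ and $\dot f_l^2/f_l^2-\ddot f_l/f_l\ge\gamma_\alpha>0$. Multiply the second inequality by $f_l$, sum over $l$, and use $\sum_l\ddot f_l=0$. This gives
$$\gamma_\alpha\le\sum_l\frac{\dot f_l^2}{f_l}\le L_\alpha\sum_l|\dot f_l|\le2(K-1)L_\alpha\,\dot g^*.$$
Also $\dot g^*\le\sum_l|\dot f_l|\le L_\alpha$. So (A) holds with $\kappa=\gamma_\alpha/(2(K-1)L_\alpha)$ and $L=L_\alpha$.

For one fixed known device, $p=1$ and side lengths of order $n$, (5) therefore reads
$$\|\hat{\mathcal X}-\mathcal X^*\|=O\Bigl(\sqrt{rW\log W/n^{W-1}}\Bigr).$$
This improves the rate of [1, Theorem 1] by the factor $r^{(W-2)/2}$, using a different estimator.

At the other extreme, give each fiber along one mode its own unknown device, so that $J=n^{W-1}$. For fixed $r,W,\kappa,L$, the error is still $O(\sqrt{n/m})$. If $W\ge3$ and $n\ll m\ll n^{W-1}$, it tends to zero although most devices report no measurement at all.

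*d) Fundamental limitation of the recovery:*

**Theorem 3.** *Suppose that $2r\le n_2$, that each $D_j$ is a union of mode-2 fibers, and that the noise is $N(0,\sigma^2)$. Consider any estimator $\hat{\mathcal X}$, even one that knows $\sigma$ and sees $\mathcal X^*+\mathcal N$ on $\Omega$. There is $\mathcal X^*\in\mathcal S_f$ such that, with probability at least $1/8$,*
$$\inf_\phi\|\phi(\hat{\mathcal X})-\mathcal X^*\|\ge\frac14\min\Bigl(\alpha,\ \frac\sigma2\sqrt{\frac{rn_1}m}\Bigr),$$
*where $\phi$ ranges over all nondecreasing families.*

For one-bit devices with Gaussian noise, $\alpha\le\sigma$ and boundaries in $[-\sigma,\sigma]$, both $\kappa$ and $L$ are of order $1/\sigma$. For fixed $W$ and comparable side lengths, Theorems 1 and 3 then agree up to a constant whenever the rate is below the trivial error $\alpha$. We do not claim optimality in $W$.

### B. What Unknown Quantization Rules Leave Undetermined

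The maps in Theorem 1 cannot be taken affine in general. Consider one unknown one-bit device whose slopes stay away from $\kappa$ and $L$, and let $\mathcal X^*=u\circ\mathbf 1\circ\dots\circ\mathbf 1$. For any bijection $\psi$ of $[-\alpha,\alpha]$ with slopes near 1, the tensor $\psi(\mathcal X^*)$ lies in $\mathcal S_f$. With the admissible response $g^*\circ\psi^{-1}$, it produces the same distribution of data.

Theorem 1 also has a consequence that does not involve $\phi$. Draw an entry $i$ uniformly, and draw $i'$ uniformly from the same device. If $\hat{\mathcal X}_i\le\hat{\mathcal X}_{i'}$, then $\mathcal X_i^*-\mathcal X^*_{i'}$ is at most the sum of the absolute errors of $\phi(\hat{\mathcal X})$ at $i$ and $i'$. Hence (5) bounds the ranking error within devices:
$$\mathbb E_{i,i'}\Bigl[(\mathcal X_i^*-\mathcal X_{i'}^*)_+^2\,\mathbf 1_{[\hat{\mathcal X}_i\le\hat{\mathcal X}_{i'}]}\Bigr]\le4U^2.$$

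## IV. Proofs

### A. A Packing Bound

The seminorm (2) involves a maximum over devices. To avoid any dependence on $J$, we need a packing bound that holds in every seminorm.

**Lemma 1.** *Let $|\cdot|$ be a seminorm on tensors and $0<\epsilon\le1$. Suppose that $\mathcal X_1,\dots,\mathcal X_M$ have rank at most $r$, that $|\mathcal X_k-\mathcal X_0|\le1$ for some tensor $\mathcal X_0$, and that $|\mathcal X_k-\mathcal X_l|\ge\epsilon$ for distinct $k,l\ge1$. Then $M\le(CW/\epsilon)^{3d}$.*

We use Hörmander's estimate [15], in the form for nonsmooth weights given in [14]. Let $\varphi$ be plurisubharmonic on $\mathbb C^d$, and let $\beta$ be a smooth $\bar\partial$-closed $(0,1)$-form. Suppose that $\mathrm i\bar\beta\wedge\beta\le H\,\mathrm i\partial\bar\partial\varphi$ for a locally bounded $H\ge0$. Then $\bar\partial v=\beta$ has a solution with
$$\int|v|^2e^{-\varphi}\le\int He^{-\varphi}.\tag{6}$$

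*Proof.* Write $\mathcal X(\zeta)$ for the tensor with factor entries $\zeta\in\mathbb C^d$, and choose real $\zeta_k$ with $\mathcal X(\zeta_k)=\mathcal X_k$. For each pair $k\ne l$, the Hahn–Banach theorem gives a linear functional $\lambda$, dominated by $|\cdot|$, with $\lambda(\mathcal X_k-\mathcal X_l)\ge\epsilon$.

Let $P(\zeta)$ be the vector that lists all the polynomials $\lambda(\mathcal X(\zeta)-\mathcal X_0)$, followed by the coordinates of $\eta\zeta$. Take $\eta>0$ so small that $\|P(\zeta_k)\|_\infty\le1$ for all $k$. The degree of $P$ is at most $W$. Let $\|\cdot\|_*$ be the $\ell_{2q}$ norm, with the integer $q$ so large that $\|\cdot\|_*\le2\|\cdot\|_\infty$. Then $\|P(\zeta_k)\|_*\le2$, and the sets
$$O_k=\{\zeta:\|P(\zeta)-P(\zeta_k)\|_*<\epsilon/2\}$$
are bounded and disjoint.

Let $\mathbb A$ be the Hilbert space of entire functions that are square integrable against $\varpi=(2+\|P\|_*)^{-2d-2}$. By the mean value inequality, each of them is $O((1+|\zeta|)^{W(d+1)})$, and so is a polynomial of degree at most $W(d+1)$. Thus
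$$\dim\mathbb A\le\binom{W(d+1)+d}{d}\le(3eW)^d.\tag{7}$$

We claim that for every $k$ and every entire $f$ there is $F\in\mathbb A$ with
$$F(\zeta_k)=f(\zeta_k),\qquad\int|F|^2\varpi\le(C/\epsilon)^{2d+2}\int_{O_k}|f|^2\varpi.\tag{8}$$
To see this, put
$$G=2\log\bigl(2\|P-P(\zeta_k)\|_*/\epsilon\bigr),\qquad\varphi=d\cdot G+\log(1+e^G).$$
Both functions are plurisubharmonic and are smooth away from $\zeta_k$, and $O_k=\{G<0\}$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-2]$ and 0 on $[-1,\infty)$, with $|\chi'|\le2$. On $\{-2\le G\le-1\}$,
$$\mathrm i\partial\bar\partial\varphi\ge\frac{e^G}{(1+e^G)^2}\,\mathrm i\partial G\wedge\bar\partial G\ge\frac1{10}\,\mathrm i\partial G\wedge\bar\partial G,\qquad e^{-\varphi}\le e^{2d}.$$
Apply (6) to $\beta=\bar\partial(\chi(G)f)$ and $H=10|f|^2\chi'(G)^2$. We obtain
$$\int|v|^2e^{-\varphi}\le40e^{2d}\int_{O_k}|f|^2,$$
and $F=\chi(G)f-v$ is entire.

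Near $\zeta_k$, the function $v$ is holomorphic and $e^{-\varphi}$ exceeds a positive multiple of $|\zeta-\zeta_k|^{-2d}$, which is not integrable. Hence $v(\zeta_k)=0$. Moreover, $1+e^G\le5(2+\|P\|_*)^2/\epsilon^2$, so $\varpi\le(5/\epsilon^2)^{d+1}e^{-\varphi}$ everywhere. Since $\varpi\ge5^{-2d-2}$ on $O_k$, (8) follows.

Taking $f=1$ shows that evaluation at $\zeta_k$ is a nonzero functional on $\mathbb A$. Let $f_k$ maximize $|f(\zeta_k)|$ on the unit sphere of $\mathbb A$. Every $F\in\mathbb A$ with $F(\zeta_k)=f_k(\zeta_k)$ has norm at least 1, so (8) gives $\int_{O_k}|f_k|^2\varpi\ge(\epsilon/C)^{2d+2}$. For an orthonormal basis $(b_s)$ of $\mathbb A$, we have $|f_k|^2\le\sum_s|b_s|^2$ pointwise. The $O_k$ are disjoint, so
$$M(\epsilon/C)^{2d+2}\le\int\sum_s|b_s|^2\varpi=\dim\mathbb A.$$
Now use (7) and $d\ge2$. ∎

### B. Proof of Theorem 1

The key step is that few elements of $\mathbb S$ lie close to a given one, whatever the dimension of the sets $\mathbb K(\mathcal X)$.

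**Lemma 2.** *For $\mathcal X_0\in\mathbb S$ and $u\ge\tau$,*
$$\#\{\mathcal X\in\mathbb S:\Delta(\mathcal X,\mathcal X_0)\le u\}\le(CW\Lambda^2u^2/\tau^2)^{3d}.$$

*Proof.* For such an $\mathcal X$, choose $g,g_0\in\mathbb G$ with $\|g(\mathcal X)-g_0(\mathcal X_0)\|\le u$. The family $\theta=g^{-1}\circ g_0$ has slopes in $[1/(4\Lambda),4\Lambda]$ and is the identity on known devices. It satisfies
$$\|\mathcal X-\theta(\mathcal X_0)\|\le2u/\kappa,\qquad\|\mathcal X_0-\theta^{-1}(\mathcal X)\|\le2u/\kappa.$$
Put $R=6\Lambda u/\tau$. Using $h=\theta-\mathrm{id}$ in (2) gives
$$|\mathcal X-\mathcal X_0|_{\mathcal X_0}\le4\Lambda+2\Lambda u/\tau\le R.$$
For any tensor $\mathcal Z$ and any $h\in\mathbb H$, using $h\circ\theta^{-1}\in\mathbb H$ in (2) gives
$$|\mathcal Z|_{\mathcal X}\le4\Lambda\operatorname{Lip}(h)+\frac L\tau\Bigl(\|\mathcal Z-h(\mathcal X_0)\|+\frac{2u}\kappa\operatorname{Lip}(h)\Bigr).$$
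Hence $|\mathcal Z|_{\mathcal X}\le R|\mathcal Z|_{\mathcal X_0}$.

By (3), the tensors being counted are therefore $1/(2R)$-separated in the single seminorm $|\cdot|_{\mathcal X_0}$, and they lie in a ball of radius $R$. Apply Lemma 1 to $|\cdot|_{\mathcal X_0}/R$ with $\epsilon=1/(2R^2)$. ∎

*Approximation.* By maximality of $\mathbb S$, some $\mathcal X_0\in\mathbb S$ has $|\mathcal X^*-\mathcal X_0|_{\mathcal X_0}<1/2$. So there is $\psi=\mathrm{id}+h$, with $h\in\mathbb H$, whose slopes lie in $[1/2,3/2]$ and for which
$$\|\mathcal X^*-\psi(\mathcal X_0)\|\le\tau/(2L).\tag{9}$$
On each unknown device, add a constant to $h_j$ so that $\psi(\mathcal X_0)$ and $\mathcal X^*$ have the same average over $D_j$. This preserves (9) and ensures $\|\psi(\mathcal X_0)\|_\infty\le4\alpha$. Since $g^*\circ\psi\in\mathbb G$, (1) shows that $g^*(\psi(\mathcal X_0))\in\mathbb K(\mathcal X_0)$. Therefore
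$$\operatorname{dist}(\mathbb E\mathcal Y,\mathbb K(\mathcal X_0))\le\tau/2.\tag{10}$$

*One test.* Let $\mathcal X\in\mathbb S$ have $\Delta=\Delta(\mathcal X_0,\mathcal X)\ge2\tau$. Let $\mathcal P_0\in\mathbb K(\mathcal X_0)$ and $\mathcal P\in\mathbb K(\mathcal X)$ be the chosen closest points, and put $\mathcal V=\mathcal P_0-\mathcal P$. Then $\mathcal X_0$ beats $\mathcal X$ exactly when
$$T=\sum_i\mathbf 1_{[i\in\Omega]}\,\mathcal V_i\Bigl(\mathcal Y_i-\frac{\mathcal P_{0,i}+\mathcal P_i}2\Bigr)>0.$$
By convexity, $\langle\mathcal V,\mathcal Z-\mathcal P_0\rangle\ge0$ for all $\mathcal Z\in\mathbb K(\mathcal X_0)$. With (10), this gives
$$\mathbb ET\ge m(\Delta^2/2-\Delta\tau/2)\ge m\Delta^2/4.$$
The summands are independent and bounded by 24, and their variances sum to at most $16m\Delta^2$. Bernstein's inequality gives $\mathbb P(T\le0)\le e^{-c_1m\Delta^2}$ with an absolute constant $c_1>0$.

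*All tests.* Let $t=A\sqrt{(d\log(W\Lambda)+\log(1/\delta))/m}$, where $A$ is a large absolute constant. For an integer $s\ge0$, put $y=4^st^2/\tau^2\ge A^2\log(W\Lambda)$. By Lemma 2, the number of $\mathcal X\in\mathbb S$ with $2^st\le\Delta(\mathcal X,\mathcal X_0)<2^{s+1}t$ is at most
$$(CW\Lambda^2y)^{3d}\le e^{c_1dy/2}=e^{c_14^smt^2/2}.$$
So, except with probability $\sum_se^{-c_14^smt^2/2}\le\delta$, the tensor $\mathcal X_0$ beats every $\mathcal X$ with $\Delta(\mathcal X,\mathcal X_0)\ge t$.

On this event, the objective in (4) is less than $t$ at $\mathcal X_0$, and it is at least $t$ at every such $\mathcal X$. Hence $\Delta(\hat{\mathcal X},\mathcal X_0)<t$. Choose $g,g_0\in\mathbb G$ with $\|g(\hat{\mathcal X})-g_0(\mathcal X_0)\|<t$, and set $\phi=\psi\circ g_0^{-1}\circ g$. This family has the stated slopes and is the identity on known devices. By (9),
$$\|\phi(\hat{\mathcal X})-\mathcal X^*\|\le\frac{3t}\kappa+\frac\tau{2L}\le\frac{4t}\kappa.\qquad∎$$

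### C. Proof of Theorem 2

Any $r+1$ slices of $\hat{\mathcal X}$ are linearly dependent. This gives an approximate form of Pexider's functional equation, whose continuous solutions are affine. We show that the equation is stable on the random index set. In this subsection, constants may depend on $r,W,\kappa,L$, and from Step 3 on also on $\varepsilon$.

Let $a_j$ be row $j$ of $\mathbf A_1$, and let $u_j=a_j/|a_j|$. For $\iota\in[n]^{W-1}$, let $z_\iota\in\mathbb R^r$ be the entrywise product of the corresponding rows of $\mathbf A_2,\dots,\mathbf A_W$. Given all but one of these rows, $z_\iota$ has a bounded density. Its unconditional density is bounded below on some ball of radius $2\rho$. Translate $z$ so that this ball is centered at 0. The slice $\mathcal X_j^*$ is then $\langle a_j,z\rangle$ plus a constant.

Write $\hat{\mathbb E}$ for the average over $\iota$, and $\|F\|_n^2=\hat{\mathbb E}F^2$. Expectations $\mathbb E$ are conditional on $\mathbf A_1$. Let $B$ be the ball of radius $\rho$ about 0.

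Choose unit vectors $v_1,\dots,v_k$, with $k>r$, that have two properties:

- Any $r$ of them are linearly independent.
- Every $z$ in the support satisfies $|\langle v_s,z\rangle|<\rho$ for at least $r$ values of $s$.

Such vectors exist by compactness and a small perturbation, since $r\ge2$. Take disjoint balls around the points $v_s/2$, so small that both properties hold uniformly for the directions of any points chosen one from each ball. With probability tending to 1, each ball contains at least $cn$ rows $a_j$.

A *selection* $S\subset[n]$ consists of one row from each ball. Put
$$\Pi_S=\{z:|z|\le2\rho,\ |\langle u_j,z\rangle|\le\rho\text{ for all }j\in S\}\supset B.$$

*Step 1: equidistribution.* Suppose that $|\xi|\le1$ and that $\xi$ vanishes outside a set of volume at most $v$, where $v\ge n^{1-W}$. For even $q$,
$$\mathbb E\bigl|(\hat{\mathbb E}-\mathbb E)\xi(z)\bigr|^q\le C_qv^q\Bigl(\frac1n+\frac1{vn^{W-1}}\Bigr)^{q/2}.\tag{11}$$

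To prove this, expand the power over $q$-tuples of multi-indices, and link two multi-indices if they share a row. A term vanishes if some multi-index is isolated. Otherwise, reorder the tuple so that in each connected component every multi-index but the first shares a row with an earlier one. At least $q/2$ multi-indices then do so.

Integrate in reverse order. A multi-index with a new row contributes a factor at most $Cv$, and any other contributes at most 2. Sharing an earlier row restricts a multi-index to a fraction $C_q/n$ of its values. Having no new row restricts it to a fraction $C_qn^{1-W}$. Summing over these patterns gives (11).

Fix a small $\eta>0$, as required in Steps 2 and 4, and then a large $C_0$. Cut $[-\rho,\rho]$ into equal cells of length $h$, where $C_0\le hn^{(W-1)/2}\le2C_0$. Apply (11) with $v=Ch$ and large $q$, and take a union bound over polynomially many events. With probability tending to 1,
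$$\bigl|(\hat{\mathbb E}-\mathbb E)[\xi(z)\mathbf 1_{[\langle u_j,z\rangle\in I]}]\bigr|\le\eta h\tag{12}$$
for all $j$, all cells $I$, and all $\xi$ that are monomials of degree at most 2 or indicators of some $\Pi_S$. Likewise, with probability tending to 1, $\|\ell\mathbf 1_B\|_n$ is comparable to the norm of the coefficients of $\ell$, for all affine $\ell$.

Call $S$ *regular* if, for all distinct $j,j'\in S$,
$$\sum_{I,I'}\bigl|(\hat{\mathbb E}-\mathbb E)\mathbf 1_{[z\in\Pi_S,\ \langle u_j,z\rangle\in I,\ \langle u_{j'},z\rangle\in I']}\bigr|^2\le\eta^2h^2.\tag{13}$$
By (11) with $q=2$ and $v=Ch^2$, a given selection is irregular with probability at most $C\eta^{-2}(n^{-1}+C_0^{-2})$. By Markov's inequality, for large $C_0$ and $n$, the fraction of irregular selections is less than $2^{-k}$ with probability at least $1-\varepsilon/4$. We work on all these events.

*Step 2: stability.* For a function $f$ on $[-\rho,\rho]$, let $\operatorname{dev}(f)$ be its $L_2$ distance from the affine functions. Let $S$ be regular, let $T\subset S$ have $r+1$ elements, and let $F(z)=\sum_{j\in T}f_j(\langle u_j,z\rangle)$, where the $f_j$ are $C$-Lipschitz. We claim that
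$$\sum_{j\in T}\operatorname{dev}(f_j)\le C\|F\|_{L_2(\Pi_S)}\le C(\|F\|_n+h).\tag{14}$$

Fix $j\in T$, and split the other $r$ directions into two nonempty sets. Choose bounded vectors $y$ and $y'$, orthogonal to the first and second set respectively, with $\langle u_j,y\rangle=\langle u_j,y'\rangle=1$. For $t=\langle u_j,z\rangle$,
$$F(z+xy+xy')-F(z+xy)-F(z+xy')+F(z)=f_j(t+2x)-2f_j(t+x)+f_j(t).$$
All four points lie in $\Pi_S$ when $0<x\le c$, $-\rho\le t\le\rho-2x$ and $|z-tu_j|\le c$. Integrating over these $z$ bounds the $L_2$ norm of the second difference by $C\|F\|_{L_2(\Pi_S)}$. Whitney's theorem and the scaling property of moduli of smoothness [16, Chs. 2 and 6] give
$$\operatorname{dev}(f)\le C_{\rho/c}\sup_{0<x\le c}\|f(\cdot+2x)-2f(\cdot+x)+f\|_{L_2[-\rho,\rho-2x]}.$$
This proves the first inequality in (14).

For the second, remove from each $f_j$ its best affine approximation. The removed parts sum to an affine function of $z$ with norm at most $C\|F\|_{L_2(\Pi_S)}$. Redistribute this function among $r$ of the directions. We may thus assume that $\sum_j\|f_j\|_{L_2}\le C\|F\|_{L_2(\Pi_S)}$, with the $f_j$ still $C$-Lipschitz.

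Replace each $f_j$ by its cell averages, and call the resulting sum $\bar F$. Then $|F-\bar F|\le Ch$ on $\Pi_S$. Use (12) for the square terms, and (13) with the Cauchy–Schwarz inequality for the cross terms. This yields
$$\bigl|(\hat{\mathbb E}-\mathbb E)[\bar F^2\mathbf 1_{\Pi_S}]\bigr|\le\eta\Bigl(\sum_j\|f_j\|_{L_2}\Bigr)^2\le C\eta\|F\|^2_{L_2(\Pi_S)}.$$
The density of $z$ is bounded below on $\Pi_S$, so the second inequality follows for small $\eta$.

*Step 3: the slices of $\hat{\mathcal X}$ are nearly affine in $z$.* Put $U_0=\sqrt{n/m}$, so that $h\le CU_0$. We may assume that $U_0$ is below a small constant, since otherwise $\phi=0$ proves the theorem.

Apply Theorem 1 with $\delta=\varepsilon/4$, and let $\psi$ be the inverse of the family it provides. The errors $e_j=\|\hat{\mathcal X}_j-\psi_j(\mathcal X_j^*)\|_n$ have mean square at most $CU_0^2$. In each ball, at least half of the rows have $e_j\le CU_0$. So some regular selection $S$ consists of such rows. Write $\psi_j(\mathcal X_j^*)=f_j(\langle u_j,z\rangle)$. Every $f_j$ is $C$-Lipschitz, and for $j\in S$ its slopes are at least $c$.

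For $j\in S$, let $\ell_j$ be the best affine approximation of $f_j$. A least-squares slope is a weighted average of difference quotients, so the slope $\beta_j$ of $\ell_j$ lies in $[c,C]$.

The slices of $\hat{\mathcal X}$ span a space of dimension at most $r$. For $T\subset S$ with $|T|=r+1$, there is therefore a unit vector $\theta$ with $\sum_{j\in T}\theta_j\hat{\mathcal X}_j=0$. Applying (14) to the functions $\theta_jf_j$ gives
$$|\theta_j|\operatorname{dev}(f_j)\le CU_0,\qquad\Bigl|\sum_{j\in T}\theta_j\beta_ju_j\Bigr|\le CU_0.$$
Any $r$ of the $u_j$ are uniformly independent, so the second bound forces $|\theta_j|\ge c$ for all $j\in T$. Hence $\operatorname{dev}(f_j)\le CU_0$ for all $j\in S$. By (12), each cell has empirical mass at most $Ch$. It follows that
$$\bigl\|\bigl(\hat{\mathcal X}_j-\ell_j(\langle u_j,z\rangle)\bigr)\mathbf 1_{[|\langle u_j,z\rangle|\le\rho]}\bigr\|_n\le CU_0,\qquad j\in S.\tag{15}$$

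Now let $T\subset S$ have $r$ elements. Restricting (15) to $B$ shows that $\|\sum_{j\in T}\theta_j\hat{\mathcal X}_j\|_n\ge c|\theta|$ for all $\theta$. So every slice of $\hat{\mathcal X}$ is a combination of these $r$ slices with bounded coefficients. By (15), it is within $CU_0$ of an affine function on the intersection of the corresponding $r$ slabs.

These intersections cover the support, and all of them contain $B$. For a given slice, the affine functions obtained from different $T$ therefore agree up to $CU_0$. Hence every slice $\hat{\mathcal X}_j$ is within $CU_0$, in $\|\cdot\|_n$, of a single affine function of $z$ with bounded gradient.

*Step 4: the gradient is nearly parallel to $a_j$.* Let $b$ be the component of this gradient orthogonal to $u_j$. Then $\langle b,z\rangle$ is within $e_j+CU_0$ of a $C$-Lipschitz function of $\langle u_j,z\rangle$. For every cell $I$ and every $\gamma\in\mathbb R$, the lower bound on the density gives
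$$\mathbb E\bigl[(\langle b,z\rangle-\gamma)^2\mathbf 1_{[\langle u_j,z\rangle\in I]}\bigr]\ge ch(|b|^2+\gamma^2),$$
where $c$ depends only on $r$ and $W$. For small $\eta$, (12) gives the same bound for $\hat{\mathbb E}$, with $c/2$ in place of $c$. Summing over the cells yields $|b|\le C(e_j+U_0)$.

Thus $\psi_j(\mathcal X_j^*)$ is within $C(e_j+U_0)$ of its least-squares affine fit on $\mathcal X_j^*$, and so is $\hat{\mathcal X}_j$. The slope of this fit is at least $1/(6\Lambda)$. Take $\phi_j$ to be the inverse of the fit, and average the squared errors over $j$. ∎

### D. Proof of Theorem 3

We use Assouad's method. Let
$$\beta=\min\Bigl(\alpha,\frac\sigma2\sqrt{rn_1/m}\Bigr),\qquad b=\lfloor n_2/(2r)\rfloor\ge n_2/(4r).$$
Take $y_1,\dots,y_r\in\{0,\pm1\}^{n_2}$ with disjoint supports, each having $b$ entries of either sign. For independent uniform $s_1,\dots,s_r\in\{\pm1\}^{n_1}$, set
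$$\mathcal X^*=\beta\sum_{k=1}^rs_k\circ y_k\circ\mathbf 1\circ\dots\circ\mathbf 1\in\mathcal S_f.$$

Flipping one sign changes at most $N/(rn_1)$ entries, each by $2\beta$. The Kullback–Leibler divergence between the two data distributions is at most $2m\beta^2/(\sigma^2rn_1)\le1/2$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $1/4$.

Within each mode-2 fiber, pair the positive positions of each $y_k$ with its negative positions. This gives at least $N/4$ disjoint pairs, each inside one device. The order of $\mathcal X^*$ on a pair determines one sign. So $\hat{\mathcal X}$ fails to put the pair in the correct strict order with probability at least $1/4$.

A failed pair contributes at least $2\beta^2$ to $\|\phi(\hat{\mathcal X})-\mathcal X^*\|_F^2$, for every nondecreasing $\phi$. The fraction of failed pairs has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. On that event, $\inf_\phi\|\phi(\hat{\mathcal X})-\mathcal X^*\|^2\ge\beta^2/16$. The probability bound holds on average over the signs, and hence for some fixed choice of them. ∎

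## V. Conclusion

Under two-sided slope bounds, a bounded low-rank tensor can be recovered from quantized samples, up to recalibration of the unknown devices, at a rate that does not depend on how many such devices there are. For known devices, the result extends the SVD-tensor rate of [1] to all bounded tensors of CP rank at most $r$. The estimator (4) is an exhaustive search, and we leave open what can be achieved in this model in polynomial time.

## References

[1] R. Wang, M. Wang, and J. Xiong, "Quantized higher-order tensor recovery by exploring low-dimensional structures," in *Asilomar Conf. Signals, Systems, and Computers*, 2020. See also arXiv:1912.02588.

[2] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, vol. 3, 2014.

[3] N. Ghadermarzy, Y. Plan, and O. Yilmaz, "Learning tensors from partial binary measurements," *IEEE Trans. Signal Process.*, vol. 67, 2019.

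[4] M. Wang and L. Li, "Learning from binary multiway data: Probabilistic tensor decomposition and its statistical optimality," *J. Mach. Learn. Res.*, vol. 21, 2020.

[5] C. Lee and M. Wang, "Tensor denoising and completion based on ordinal observations," in *ICML*, 2020.

[6] Y. Zhang and J. Kileel, "Covering number of real algebraic varieties and beyond: Improved bounds and applications," arXiv:2311.05116.

[7] R. Ganti, L. Balzano, and R. Willett, "Matrix completion under monotonic single index models," in *NeurIPS*, 2015.

[8] C. Lee and M. Wang, "Beyond the signs: Nonparametric tensor completion via sign series," in *NeurIPS*, 2021.

[9] S. Gunasekar, O. Koyejo, and J. Ghosh, "Preference completion from partial rankings," in *NeurIPS*, 2016.

[10] J. Abrevaya, "Rank estimation of a generalized fixed-effects regression model," *J. Econometrics*, vol. 95, 2000.

[11] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.

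[12] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, vol. 9, 2015.

[13] G. Herbort, "The Bergman metric on hyperconvex domains," *Math. Z.*, vol. 232, 1999.

[14] Z. Błocki, "The Bergman metric and the pluricomplex Green function," *Trans. Amer. Math. Soc.*, vol. 357, 2005.

[15] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, 1965.

[16] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
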